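\documentclass[10pt,fleqn]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pr}[2]{\langle #1 \mid #2 \rangle}
\newcommand{\fm}[2]{[\![ #1 , #2 ]\!]}
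\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\graph}{graph}

\title{\LARGE \bf Decomposition of linear maximally monotone structures in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Van der Schaft and Mehrmann proved that in finite dimensions every maximally monotone subspace is the composition of a Dirac structure and a resistive structure. We prove this for every dual pair of real linear spaces, without topological assumptions, and with the identity on a Hilbert space as the resistive structure. Two indices of the subspace decide whether finitely many resistive ports suffice, and if so how many. We also settle the converse for Banach spaces. If the flow space is nonzero and the resistive space is infinite-dimensional, then a resistive structure has a maximally monotone composition with every Dirac structure if and only if it is bounded and coercive up to finitely many lossless ports, and the flow space has finite codimension in its bidual.
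\end{abstract}

\section{Introduction}
A port-Hamiltonian model keeps track of where energy is stored, how it is routed, and where it is lost. For linear differential-algebraic equations (DAE systems) these three parts are described by a Lagrange structure $\cL$, a Dirac structure $\D$, and a resistive structure $\R$. The dynamics depends on $\D$ and $\R$ only through their composition $\D\circ\R$. This suggests a second definition, in which $\D\circ\R$ is replaced by a single maximally monotone subspace $\M$; see \cite{CamS22,GerHR21,MehS22}.

In finite dimensions $\D\circ\R$ is always maximally monotone \cite{MehS22}. That every maximally monotone subspace arises in this way was conjectured in \cite{MehS22} and proved by van der Schaft and Mehrmann \cite{SchM22}, so that the two definitions are equivalent. Further finite-dimensional developments can be found in \cite{GerPPS23,MehS26}. The proof in \cite{SchM22} splits a matrix into its skew-symmetric and symmetric parts, and for unbounded operators such a splitting need not exist. This obstacle is pointed out by Fischer and Reis \cite{FisR26}, who convert between geometric and descriptor representations on Hilbert spaces when the interconnection and the resistive relation are given separately. Composition is also more delicate in infinite dimensions: already on Hilbert spaces the composition of two Dirac structures need not be a Dirac structure \cite{KurZSB10}. Moreover, Dirac structures are used on Banach and Fr\'echet spaces as well \cite{GayRY25,PelC24}.

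The present paper removes the restriction on the dimension from \cite{SchM22}. We show that on an \emph{arbitrary dual pair} of real linear spaces every maximally monotone subspace is equal to $\D\circ\R$, where $\R$ is the identity on a Hilbert space (Theorem \ref{th:main}). No topology is assumed and no closure is taken. The construction attaches two indices $d_+,d_-$ to the subspace, and a finite number $r$ of resistive ports suffices if and only if $d_+=d_-\leq r$ (Theorem \ref{th:count}). The converse statement holds on every dual pair if the resistive space is finite-dimensional. For a nonzero Banach space of flows and a given resistive structure $\R$ on an infinite-dimensional Banach space, it holds for all $\D$ if and only if the flow space is \emph{quasi-reflexive} and $\R$ satisfies a Fredholm condition (Theorem \ref{th:converse}).

When the flow space is a Hilbert space, the existence of a decomposition can be deduced by a Cayley transform from the unitary dilation of a contraction \cite{Hal50}, and we regard this special case as essentially known. Our construction adapts the complementary space of Arov and Staffans \cite{AroS09} to a setting without a Kre\u{\i}n space structure; see Remark \ref{rem:credit}. Apart from textbook functional analysis, the only result used without proof is a theorem of Davis and Johnson \cite{DavJ73}, which is stated in Section \ref{sec:converse}.

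\medskip\noindent
{\bf Notation} All spaces are real. A \emph{dual pair} $(\F,\E)$ consists of two linear spaces and a bilinear form $\pr{e}{f}$ which separates the points of both. Whenever $\F$ is said to be a Banach space, $\E=\F^*$ is its topological dual, and $\F$ is \emph{quasi-reflexive} if $\dim\F^{**}/\F<\infty$. By $\dens\F$ we denote the least infinite cardinal $\kappa$ such that $\F$ has a dense subset with at most $\kappa$ elements. A Hilbert space $H$ has inner product $(\cdot,\cdot)$ and norm $|\cdot|$ and is identified with its dual, and $\dim H$ is the cardinality of an orthonormal basis. The Hilbert space \emph{generated} by a nonnegative quadratic form $p$ on a linear space $\V$ is the completion of $\V/\{p=0\}$ in the norm $\sqrt p$. The canonical map from $\V$ to this space has dense range.

\section{Linear port-Hamiltonian DAE systems defined on dual pairs}
In this section we formulate the definitions of \cite{SchM22} for an arbitrary dual pair $(\F,\E)$. On $\Z:=\F\times\E$, with elements $z=(f,e)$, consider the power $q$ and the associated symmetric bilinear form,
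\[
q(z):=\pr{e}{f},\qquad [z,z']:=\tfrac12\big(\pr{e}{f'}+\pr{e'}{f}\big).
\]
Orthogonal companions with respect to $[\cdot,\cdot]$ are denoted by $\perp$. On a product of dual pairs the forms are added.

\begin{definition}
A subspace $\D\subset\Z$ is a \emph{Dirac structure} if $\D=\D^\perp$. A subspace is a \emph{Lagrange structure} if it equals its orthogonal companion with respect to the form $\pr{e}{f'}-\pr{e'}{f}$. A subspace is \emph{monotone} if $q\geq0$ on it, and it is a \emph{maximally monotone structure} if in addition no larger subspace is monotone. A \emph{resistive structure} is a monotone Lagrange structure.
\end{definition}

We speak of structures \emph{on} $\F$ when $\E$ is understood. The basic example of a resistive structure is
\[
\I_H:=\{(h,h)\mid h\in H\},\qquad H \mbox{ a Hilbert space},
\]
which represents $\dim H$ uncoupled unit resistors. Products of Dirac structures are Dirac structures, and so are the graphs of everywhere defined skew-symmetric maps $\F\to\E$ or $\E\to\F$. On every monotone subspace the Cauchy--Schwarz inequality $[z,z']^2\leq q(z)q(z')$ holds.

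\begin{remark}
The condition $\D=\D^\perp$ is the usual one in infinite dimensions \cite{FisR26,KurZSB10}. It is stronger than maximality among the subspaces on which $q$ vanishes; cf.\ Example \ref{ex:transport}.
\end{remark}

Let $(\F_R,\E_R)$ be a second dual pair. The \emph{composition} of subspaces $\D\subset\Z\times\F_R\times\E_R$ and $\R\subset\F_R\times\E_R$ is
\[
\D\circ\R:=\{z\in\Z\mid (z,-f_R,e_R)\in\D \mbox{ for some } (f_R,e_R)\in\R\}.
\]
If $\D$ is a Dirac structure and $\R$ is resistive, then $\D\circ\R$ is monotone, because $q(z)=\pr{e_R}{f_R}$.

\begin{definition}\label{def:pH}
Let $(\X,\E_X)$ and $(\F_P,\E_P)$ be dual pairs of state and port variables, let $\F=\X\times\F_P$, and let $\cL$ be a Lagrange structure on $\X$.
\begin{enumerate}
\item[(a)] For a maximally monotone structure $\M$ on $\F$, the port-Hamiltonian DAE system $(\M,\cL)$ is the set of all $(\dot x,x,f_P,e_P)$ such that
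\[
(-\dot x,e,f_P,e_P)\in\M,\quad (x,e)\in\cL\quad\mbox{for some } e\in\E_X.
\]
\item[(b)] For a Dirac structure $\D$ on $\F\times\F_R$ and a resistive structure $\R$ on $\F_R$, the port-Hamiltonian DAE system $(\D,\cL,\R)$ is defined in the same way, with $\D\circ\R$ in place of $\M$.
\end{enumerate}
\end{definition}

\section{Maximally monotone structures as compositions of Dirac and resistive structures}
We describe the resistive port by wave variables. It will be essential to let the two waves take their values in \emph{different} Hilbert spaces at first.

\begin{definition}
Let $H_a,H_b$ be Hilbert spaces. A subspace $\cS\subset\Z\times H_a\times H_b$ is a \emph{scattering structure} if it equals its orthogonal companion with respect to
\[
\fm{(z,a,b)}{(z',a',b')}:=[z,z']-(a,a')+(b,b').
\]
Its \emph{termination} is $\M(\cS):=\{z\mid (z,a,0)\in\cS \mbox{ for some } a\in H_a\}$.
\end{definition}

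Every $(z,a,b)\in\cS$ satisfies the power balance
\begin{equation}\label{eq:balance}
q(z)=|a|^2-|b|^2 .
\end{equation}
In particular $\M(\cS)$ is monotone. Furthermore, the projection
\[
T:\cS\to H_b,\qquad T(z,a,b):=b,
\]
has dense range. Indeed, if $b$ is orthogonal to the range, then $(0,0,b)\in\cS$, and $b=0$ by \eqref{eq:balance}.

\begin{lemma}\label{lem:waves}
Let $H$ be a Hilbert space.
\begin{enumerate}
\item[(i)] The map $(z,-f_R,e_R)\mapsto\big(z,\frac12(e_R+f_R),\frac12(e_R-f_R)\big)$ induces a bijection between Dirac structures $\D$ on $\F\times H$ and scattering structures $\cS\subset\Z\times H\times H$, and $\D\circ\I_H=\M(\cS)$.
\item[(ii)] Let $\cS\subset\Z\times H_a\times H_b$ be a scattering structure, and suppose that $H_a\oplus K$ and $H_b\oplus K$ are both unitarily equivalent to $H$ for some Hilbert space $K$. Then $\M(\cS)=\D\circ\I_H$ for some Dirac structure $\D$.
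\end{enumerate}
\end{lemma}
\begin{proof}
The map in (i) is a linear bijection which transforms the quadratic form $q(z)-(e_R,f_R)$ into $q(z)-|a|^2+|b|^2$, and the condition $e_R=f_R$ into $b=0$. For (ii), note that
\[
\{(z,a\oplus h,b\oplus h)\mid (z,a,b)\in\cS,\ h\in K\}
\]
is a scattering structure with the same termination as $\cS$. Identify both of its wave spaces with $H$ and apply (i).
\end{proof}

Now let $\M\subset\Z$ be a maximally monotone structure. Let $H_+$ be the Hilbert space generated by $q$ on $\M$, with canonical map $j:\M\to H_+$, and define the subspace
\[
\W:=\{w\in\Z\mid \mbox{there is } c\geq0 \mbox{ with } [w,m]^2\leq c\,q(m)\mbox{ for all } m\in\M\}.
\]
It contains $\M$ by the Cauchy--Schwarz inequality. By the Riesz representation theorem there is a unique linear map $A:\W\to H_+$ such that
\begin{equation}\label{eq:A}
[w,m]=(Aw,jm)\quad\mbox{for all } w\in\W,\ m\in\M,
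\end{equation}
and $A=j$ on $\M$. The map $A$ will be the first wave. The second one is supplied by the maximality of $\M$.

\begin{lemma}\label{lem:key}
The quadratic form $p(w):=|Aw|^2-q(w)$ is nonnegative on $\W$ and vanishes exactly on $\M$. Let $H_-$ be the Hilbert space generated by $p$, with canonical map $B:\W\to H_-$. Then
\[
\cS_\M:=\{(w,Aw,Bw)\mid w\in\W\}\subset\Z\times H_+\times H_-
\]
is a scattering structure with termination $\M$.
\end{lemma}
\begin{proof}
Clearly $p=0$ on $\M$. For $w\in\W$ and $m\in\M$, equation \eqref{eq:A} gives
\[
q(w-m)=q(w)-2(Aw,jm)+|jm|^2=|Aw-jm|^2-p(w).
\]
Hence, if $p(w)\leq0$, then $q\geq0$ on $w+\M$. By homogeneity $\M+\mR w$ is then monotone, and $w\in\M$ by maximality. This proves the first assertion, and thus $\ker B=\M$.

Polarization of $q(w)=|Aw|^2-|Bw|^2$ shows that $\cS_\M$ is contained in its orthogonal companion. Conversely, let $(z,a,b)$ be orthogonal to $\cS_\M$. Testing with $(m,jm,0)$ yields $[z,m]=(a,jm)$ for all $m\in\M$. Therefore $z\in\W$ and $a=Az$. Subtracting $(z,Az,Bz)$ we find that $b-Bz$ is orthogonal to the dense subspace $B\W$ of $H_-$. Thus $b=Bz$ and $(z,a,b)\in\cS_\M$. Finally, the termination of $\cS_\M$ is $\ker B=\M$.
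\end{proof}

We call the cardinals
\[
d_+:=\dim H_+,\qquad d_-:=\dim H_-
\]
the \emph{indices} of $\M$. On a Banach space they are bounded by the density of $\F$, even if $\F^*$ is much larger. This will follow from the next lemma.

\begin{lemma}\label{lem:dens}
Let $\Y$ be a closed subspace of a Banach space $\F$ and let $\N\subset\Y\times\F^*$ be a subspace. Let $A_i:\N\to H_i$, $i=1,2$, be linear maps with dense range in Hilbert spaces, such that $|A_1z|^2\leq|q(z)|+|A_2z|^2$ on $\N$. Then $\dens H_1\leq\max(\dens\Y,\dens H_2)$.
\end{lemma}
\begin{proof}
Denote the maximum by $\kappa$. For $z,z'$ in $\N_n:=\{(f,e)\in\N\mid\|e\|\leq n\}$ we have
\[
|A_1z-A_1z'|^2\leq 2n\|f-f'\|+|A_2z-A_2z'|^2 .
\]
The set $\{(f,A_2z)\mid z=(f,e)\in\N_n\}\subset\Y\times H_2$ has a dense subset with at most $\kappa$ elements. By the inequality, so has $A_1\N_n$. Now take the union over $n\in\mathbb N$.
\end{proof}

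We arrive at the main result.

\begin{theorem}\label{th:main}
Let $(\F,\E)$ be any dual pair and let $\M\subset\F\times\E$ be a maximally monotone structure. Then there exist a Hilbert space $H$ and a Dirac structure $\D$ on $\F\times H$ such that
\[
\M=\D\circ\I_H .
\]
One may take any Hilbert space $H$ such that
\begin{equation}\label{eq:dim}
\dim H=d_++\kappa=d_-+\kappa\quad\mbox{for some cardinal }\kappa .
\end{equation}
If $\F$ is a Banach space, one may take any $H$ with $\dim H\geq\dens\F$; in particular $H=\ell^2$ if $\F$ is separable.
\end{theorem}
\begin{proof}
If \eqref{eq:dim} holds, apply Lemma \ref{lem:waves}(ii) to $\cS_\M$, with $\dim K=\kappa$. Every infinite-dimensional $H$ with $\dim H\geq\max(d_+,d_-)$ satisfies \eqref{eq:dim} with $\kappa=\dim H$.

Let $\F$ be a Banach space. Lemma \ref{lem:dens} with $\Y=\F$, $\N=\M$, $A_1=j$ and $H_2=\{0\}$ gives $d_+\leq\dens\F$. A second application, with $\N=\W$, $A_1=B$ and $A_2=A$, gives $d_-\leq\dens\F$.
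\end{proof}

\begin{corollary}
On arbitrary dual pairs, every port-Hamiltonian DAE system $(\M,\cL)$ is a port-Hamiltonian DAE system $(\D,\cL,\I_H)$ with the same state space, Lagrange structure and external ports.
\end{corollary}

\begin{remark}\label{rem:credit}
The proof of Lemma \ref{lem:key} shows that $p(w)=\sup_{m\in\M}(-q(w-m))$. Thus $p+q$ is the Fitzpatrick function \cite{Fit88} of $\M$, restricted to $\W$. For a maximal nonnegative subspace of a Kre\u{\i}n space, the quotient $\W/\M$ with norm $\sqrt p$ is the coordinate-free de Branges complementary space of Arov and Staffans \cite{AroS09}, which in that setting is complete. Lemma \ref{lem:key} needs neither this completeness nor a topology on $\Z$.
\end{remark}

\section{Scattering representations and the number of resistive ports}
We next show that, if the resistive port is finite-dimensional or $\F$ is quasi-reflexive, \emph{every} scattering structure comes from the above construction. The property behind this is the following.

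\begin{definition}
A scattering structure $\cS$ is \emph{regular} if for every $(z,a)\in\Z\times H_a$ satisfying
\begin{equation}\label{eq:reg}
[z,z']=(a,a')\quad\mbox{for all }(z',a',0)\in\cS
\end{equation}
there exists $b\in H_b$ with $(z,a,b)\in\cS$.
\end{definition}

Note that \eqref{eq:reg} is necessary for the existence of such a $b$.

\begin{lemma}\label{lem:regular}
A scattering structure $\cS$ is regular if $\dim H_b<\infty$, or if $\F$ is a quasi-reflexive Banach space.
\end{lemma}
\begin{proof}
Assume \eqref{eq:reg}. Then the functional $\varphi(z',a',b'):=[z,z']-(a,a')$ on $\cS$ vanishes on $\ker T$. It suffices to find $b\in H_b$ with $\varphi(s)=-(b,Ts)$ for all $s\in\cS$, since then $(z,a,b)$ is orthogonal to $\cS$ and hence belongs to $\cS$. If $\dim H_b<\infty$, such a $b$ exists by linear algebra.

Let $\F$ be quasi-reflexive. Being an orthogonal companion, $\cS$ is closed in the Banach space $\Z\times H_a\times H_b$, and $\varphi$ and $T$ are bounded. By the open mapping theorem it is enough to show that $T$ is onto. Suppose it is not. Then $T^*$ is not bounded below, so there are unit vectors $b_n\in H_b$ such that the functionals $s\mapsto(b_n,Ts)$ tend to zero in $\cS^*$.

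The form $\fm{\cdot}{\cdot}$ identifies the dual of $\Z\times H_a\times H_b$, up to equivalence of norms, with
\[
\V:=(\F^{**}\times\F^*)\times H_a\times H_b .
\]
Let $\cS^\circ\subset\V$ be the annihilator of $\cS$. By the Hahn--Banach theorem there are $v_n\to0$ in $\V$ with $\fm{v_n}{s}=(b_n,Ts)$ for all $s\in\cS$. Thus
\[
w_n:=(0,0,b_n)-v_n\in\cS^\circ .
\]
Let $\pi:\V\to\F^{**}/\F$ be the quotient map applied to the first component. Since $\cS$ is a scattering structure, $\cS^\circ\cap\ker\pi=\cS$. Choose a linear right inverse $\sigma:\pi(\cS^\circ)\to\cS^\circ$ of $\pi$. It is bounded, because its domain is finite-dimensional. As $\pi w_n=-\pi v_n\to0$, the vectors $s_n:=w_n-\sigma\pi w_n$ belong to $\cS$ and satisfy $s_n-(0,0,b_n)\to0$. This gives $0=\fm{s_n}{s_n}\to1$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:normal}
Let $\cS\subset\Z\times H_a\times H_b$ be a regular scattering structure. Then $\M:=\M(\cS)$ is maximally monotone. Moreover, with $\W,A,B,H_\pm$ constructed from $\M$, there exist a Hilbert space $K$ and unitary maps $U_a:H_+\oplus K\to H_a$ and $U_b:H_-\oplus K\to H_b$ such that
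\begin{equation}\label{eq:normal}
\cS=\{\big(w,\,U_a(Aw\oplus h),\,U_b(Bw\oplus h)\big)\mid w\in\W,\ h\in K\}.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:balance}, for each $m\in\M$ there is exactly one $a_m$ with $(m,a_m,0)\in\cS$. It depends linearly on $m$, and $q(m)=|a_m|^2$. Suppose that $\M+\mR z$ is monotone. Then $[z,m]^2\leq q(z)|a_m|^2$ for all $m\in\M$. Hence there is $a\in H_a$ with $|a|^2\leq q(z)$ and $[z,m]=(a,a_m)$ for all $m\in\M$. By regularity $(z,a,b)\in\cS$ for some $b$, and $|b|^2=|a|^2-q(z)\leq0$. Thus $z\in\M$, which proves maximality.

Identify $H_+$ with the closure of $\{a_m\mid m\in\M\}$ by $jm=a_m$, and let $K$ be its orthogonal complement in $H_a$. This defines $U_a$. By \eqref{eq:A}, the pairs satisfying \eqref{eq:reg} are exactly the pairs $(w,Aw\oplus h)$ with $w\in\W$ and $h\in K$. By regularity these pairs form the projection of $\cS$ on $\Z\times H_a$. For $(w,Aw\oplus h,b)\in\cS$ we have
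\[
|b|^2=|Aw|^2+|h|^2-q(w)=|Bw|^2+|h|^2 .
\]
Therefore $Bw\oplus h\mapsto b$ is a well-defined linear isometry. Its domain is dense in $H_-\oplus K$, and its range $T\cS$ is dense in $H_b$. Its continuous extension is the required unitary map $U_b$.
\end{proof}

To apply this to other resistive structures than $\I_H$, we use the four subspaces that are associated with a relation in \cite{SchM22}. For $\R\subset\F_R\times\E_R$ let $\F_1$ and $\E_1$ be the projections of $\R$ on $\F_R$ and $\E_R$, and let
\[
\F_0:=\{f\mid(f,0)\in\R\},\qquad\E_0:=\{e\mid(0,e)\in\R\}.
\]
If $\R$ is a Lagrange structure, then by definition $\E_0$ is the annihilator of $\F_1$ in $\E_R$, and $\F_0$ is the annihilator of $\E_1$ in $\F_R$.

\begin{definition}
A resistive structure $\R$ on a Banach space $\F_R$ is \emph{Fredholm} if $\F_1$ and $\E_1$ are norm closed, and $\F_0$ and $\E_0$ are finite-dimensional.
\end{definition}

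This is automatic if $\dim\F_R<\infty$. In general it means that $\R$ consists of a bounded coercive resistor and finitely many open and short circuits, as the next lemma shows.

\begin{lemma}\label{lem:fredholm}
Let $\R$ be a Fredholm resistive structure. Then there is a topological direct sum $\F_R=H\oplus G$, where $\dim G<\infty$ and $H$ is a Hilbert space in an equivalent norm, such that $\R=\I_H\times\R_0$ for a Dirac structure $\R_0$ on $G$. Furthermore, for every dual pair $(\F,\E)$,
\[
\{\D\circ\R\mid\D\mbox{ Dirac on }\F\times\F_R\}=\{\D'\circ\I_H\mid\D'\mbox{ Dirac on }\F\times H\}.
\]
\end{lemma}
\begin{proof}
The closed subspace $\F_1$ has the finite-dimensional annihilator $\E_0$, so it has finite codimension. Choose closed complements such that $\F_1=\F_0\oplus H$ and $\F_R=\F_1\oplus G_1$, and set $G:=\F_0\oplus G_1$. In the dual decomposition $\F_R^*=\F_0^*\oplus H^*\oplus G_1^*$ we have $\E_0=G_1^*$ and $\E_1\subset H^*\oplus G_1^*$. Hence
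\[
\R=\graph(R)\times\R_0,\qquad\R_0:=\F_0\times G_1^*,
\]
for an everywhere defined, symmetric, nonnegative and injective map $R:H\to H^*$. Here $\R_0$ is a Dirac structure on $G$. The map $R$ is bounded by the closed graph theorem, and its range $\E_1\cap H^*$ is closed. Together with the Cauchy--Schwarz inequality this gives, for some $c>0$,
\[
c\|h\|^2\leq\|Rh\|^2\leq\|R\|\,\pr{Rh}{h},\qquad h\in H.
\]
So $\pr{Rh}{h'}$ is an inner product defining an equivalent norm. Its Riesz map is $R$, which means that $\graph(R)=\I_H$.

For a Dirac structure $\D'$ on $\F\times H$ we have $\D'\circ\I_H=(\D'\times\R_0)\circ\R$. Conversely, $\D\circ\R=\D'\circ\I_H$ with $\D':=\D\circ\R_0$, and it remains to show that $\D'$ is a Dirac structure. Since $\R_0$ is invariant under a change of sign of the flow, $\D'$ consists of all $z$ with $(z,v)\in\D$ for some $v\in\R_0$. Thus $q=0$ on $\D'$. Let $z\perp\D'$. As $\R_0=\R_0^\perp$, the functional $[(z,0),\cdot\,]$ on $\D$ vanishes on the common kernel of the functionals $[(0,v),\cdot\,]$, $v\in\R_0$. These form a finite-dimensional space, so it coincides on $\D$ with one of them. Hence $(z,-v)\in\D^\perp=\D$ for some $v\in\R_0$, and $z\in\D'$.
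\end{proof}

\begin{theorem}\label{th:count}
Let $\M$ be a maximally monotone structure on a dual pair $(\F,\E)$, with indices $d_+,d_-$.
\begin{enumerate}
\item[(i)] Let $r<\infty$. There exist a Dirac structure $\D$ and a resistive structure $\R$ with $\dim\F_R=r$ and $\M=\D\circ\R$ if and only if $d_+=d_-\leq r$.
\item[(ii)] Let $H$ be a Hilbert space, and assume that $\dim H<\infty$ or that $\F$ is a quasi-reflexive Banach space. Then $\M=\D\circ\I_H$ for some Dirac structure $\D$ if and only if \eqref{eq:dim} holds, and in wave variables every such $\D$ has the form \eqref{eq:normal}.
\item[(iii)] If $\F$ is a quasi-reflexive Banach space, then the least value of $\dim H$ in a decomposition $\M=\D\circ\I_H$ is $d_+$ if $d_+=d_-$, and $\max(d_+,d_-,\aleph_0)$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency in (i) and (ii) is contained in Theorem \ref{th:main}. If $\M=\D\circ\I_H$ under the assumptions of (ii), then the corresponding scattering structure is regular by Lemma \ref{lem:regular}. Proposition \ref{prop:normal} yields \eqref{eq:normal}, and hence \eqref{eq:dim} with $\kappa=\dim K$.

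If $\M=\D\circ\R$ with $\dim\F_R=r$, then by Lemma \ref{lem:fredholm} also $\M=\D'\circ\I_H$ with $\dim H\leq r$. So (ii) gives $d_+=d_-\leq r$. For (iii), take $\kappa=0$ if $d_+=d_-$. If $d_+\neq d_-$, then $d_++\kappa=d_-+\kappa$ holds exactly when $\kappa\geq\max(d_+,d_-,\aleph_0)$.
\end{proof}

\begin{remark}
If $\dim\F=n<\infty$, then $\W=(\M\cap\M^\perp)^\perp$ has dimension $n+d_+$. Hence $d_-=d_+$, the rank of $q$ on $\M$, and Theorem \ref{th:count}(i) contains the decomposition theorem of \cite{SchM22}.
\end{remark}

\begin{example}\label{ex:transport}
Let $\F=L^2(\Omega)$ with $\Omega=(0,1)$ or $\Omega=(0,\infty)$. Denote the spatial derivative by $\partial$, and consider
\[
\M=\{(\partial e,e)\mid e\in H^1(\Omega),\ e(0)=0\}.
\]
With $\cL$ the graph of the identity this is the transport equation $\dot x=-\partial x$ with zero inflow. Any monotone extension of $\M$ is orthogonal to the elements $(\partial e,e)$ with $e\in C_c^\infty(\Omega)$, so it consists of pairs $(\partial g,g)$ with $g\in H^1(\Omega)$. Such a pair differs by an element of $\M$ from one with $q=-\frac12g(0)^2$. Hence $\M$ is maximally monotone. The same test functions and an integration by parts give $\W=\{(\partial g,g)\mid g\in H^1(\Omega)\}$.

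For $\Omega=(0,1)$ the two waves are $g(1)/\sqrt2$ and $g(0)/\sqrt2$. Thus $d_+=d_-=1$, and one resistor suffices. Nevertheless, the loss $\frac12e(1)^2$ is not of the form $(Re,e)$ with $R$ a symmetric operator in $L^2(\Omega)$, since $Re$ would be orthogonal to $C_c^\infty(\Omega)$. For $\Omega=(0,\infty)$ we get $d_+=0$ and $d_-=1$. Here $\M$ dissipates no power at all, and yet every decomposition needs infinitely many resistive ports.
\end{example}

\section{Equivalence of the two definitions on Banach spaces}\label{sec:converse}
It remains to decide when, conversely, all compositions $\D\circ\R$ are maximally monotone. There are two obstructions. The first one lies in the resistive structure.

\begin{proposition}\label{prop:obstR}
Let $\R$ be a resistive structure on a Banach space $\F_R$ which is not Fredholm. Then there is a Dirac structure $\D$ on $\mR\times\F_R$ with $\D\circ\R=\{0\}$.
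\end{proposition}
\begin{proof}
We first find a Dirac structure $\D_0$ on $\F_R$ and $u\in\F_R\times\F_R^*$ such that
\begin{equation}\label{eq:u}
u\perp\R\cap\D_0,\qquad u\notin\R+\D_0 .
\end{equation}
For any $\D_0$, the subspace $\R\cap\D_0$ is orthogonal to $\D_0$, and by the Cauchy--Schwarz inequality also to $\R$. So $u$ exists as soon as $\R+\D_0$ is not closed. If $\E_1$ is not closed take $\D_0=\F_R\times\{0\}$, and if $\F_1$ is not closed take $\D_0=\{0\}\times\F_R^*$.

Suppose next that $\dim\F_0=\infty$. Choose inductively $y_n\in\F_0$ and $\eta_n\in\F_R^*$ with $\|\eta_n\|=1$ and $\pr{\eta_i}{y_n}=\delta_{in}$. Define
\[
Jf:=\sum_{k\geq1}4^{-k}\big(\pr{\eta_{2k-1}}{f}\,\eta_{2k}-\pr{\eta_{2k}}{f}\,\eta_{2k-1}\big),\qquad
u:=\Big(0,\sum_{k\geq1}2^{-k}\eta_{2k}\Big),
\]
and let $\D_0$ be the graph of the skew-symmetric map $J$. Recall that $\E_1$ annihilates every $y_n$. Hence $(f,Jf)\in\R$ implies $\pr{\eta_n}{f}=0$ for all $n$, so that $u\perp\R\cap\D_0$. If $u=(f,e)-(f,Jf)$ with $(f,e)\in\R$, then evaluation at $y_{2k}$ gives $2^{-k}=-4^{-k}\pr{\eta_{2k-1}}{f}$. This implies $\|f\|\geq2^k$ for all $k$, which is impossible. If $\dim\E_0=\infty$, the same argument applies with flows and efforts interchanged, taking $y_n\in\E_0$ and $\eta_n\in\F_R$. Thus \eqref{eq:u} can be satisfied in all cases.

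Now consider the subspace
\[
\widehat\D:=\{(f,e,\,g+eu)\mid e\in\mR,\ g\in\D_0,\ f=2[u,g]+e\,q(u)\}
\]
of $\mR\times\mR\times(\F_R\times\F_R^*)$, with elements $(f,e,z_R)$. The quadratic form $ef-q(z_R)$ vanishes on $\widehat\D$. We claim that every $(f,e,z_R)$ orthogonal to $\widehat\D$ with respect to this form belongs to $\widehat\D$. After subtracting an element of $\widehat\D$ we may assume $e=0$. Testing with the elements of $\widehat\D$ that have $e=0$ gives $z_R\in\D_0^\perp=\D_0$. After a second subtraction we may also assume $z_R=0$. Testing with an element that has $e=1$ gives $f=0$, which proves the claim.

Changing the sign of the resistive flow therefore turns $\widehat\D$ into a Dirac structure $\D$, and $\D\circ\R$ consists of the pairs $(f,e)$ above for which $g+eu\in\R$. By \eqref{eq:u} this forces $e=0$, and then $g\in\R\cap\D_0$ and $f=2[u,g]=0$.
\end{proof}

The second obstruction lies in the flow space, and it is present even for unit resistors. We use the following theorem of Davis and Johnson \cite{DavJ73}, in the form quoted in \cite{Ost87}: \emph{every Banach space which is not quasi-reflexive contains a basic sequence $(x_n)_{n\geq0}$ with}
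\[
\inf_n\|x_n\|>0,\qquad\sup_{0\leq k\leq l}\Big\|\sum_{i=k}^{l}x_{i(i+1)/2+k}\Big\|<\infty .
\]
Here a basic sequence is a Schauder basis of its closed linear span. Thus the sequence is partitioned into infinitely many subsequences, each with bounded partial sums. On each of them we place a discrete transport equation. The resulting recursion is a variant of the partial sum operators used by Gossez \cite{Gos72} and in \cite{BauBWY12} to construct pathological monotone operators.

\begin{proposition}\label{prop:obstF}
Let $\F$ be a Banach space which is not quasi-reflexive, and let $H$ be an infinite-dimensional Hilbert space. Then there is a Dirac structure $\D$ on $\F\times H$ such that $\D\circ\I_H$ is not maximally monotone.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:waves}(ii) with $K=H$, it suffices to construct a scattering structure with separable wave spaces whose termination is not maximal.

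Write $\F=\mR\oplus\F'$ with $\F'$ a closed hyperplane. Then $\F'$ is not quasi-reflexive. Take a Davis--Johnson sequence in $\F'$, with closed linear span $\Y$. Multiplying each of the subsequences by a suitable positive constant, we obtain sequences $(y_{k,n})_{n\geq1}$, $k\geq1$, with
\begin{equation}\label{eq:y}
\inf_n\|y_{k,n}\|>0,\qquad\Big\|\sum_{n=1}^{N}y_{k,n}\Big\|\leq2^{-k}\quad\mbox{for all }k,N .
\end{equation}
In the original order these vectors form a Schauder basis of $\Y$. Denote the coefficients of $f\in\Y$ by $f_{k,n}$, and put $e_{k,n}:=\pr{e}{y_{k,n}}$ for $e\in(\F')^*$. By \eqref{eq:y}, $f_{k,n}\to0$ as $n\to\infty$, for each $k$.

\emph{Step 1: the waves.} Let $\N$ be the space of all $z=(f,e)\in\Y\times(\F')^*$ such that
\begin{equation}\label{eq:N}
f_{k,n}+e_{k,n}=f_{k,n+1}-e_{k,n+1}\quad\mbox{for all }k,n\geq1 .
\end{equation}
Equivalently, there is a (necessarily unique) real array $t=(t_{k,n})_{k,n\geq1}$ with
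\[
f_{k,n}=t_{k,n+1}+t_{k,n},\qquad e_{k,n}=t_{k,n+1}-t_{k,n}.
\]
From \eqref{eq:y} we get $|t_{k,n}-t_{k,1}|\leq2^{-k}\|e\|$, and thus $|f_{k,n}-2t_{k,1}|\leq2^{1-k}\|e\|$. Letting $n\to\infty$ gives
\begin{equation}\label{eq:decay}
|t_{k,1}|\leq2^{-k}\|e\| .
\end{equation}
Hence $\beta z:=(t_{k,1})_{k\geq1}$ defines a linear map $\beta:\N\to\ell^2$.

The power $q(z)$ is the sum of the terms $f_{k,n}e_{k,n}=t_{k,n+1}^2-t_{k,n}^2$, taken in the order of the basis. A partial sum contains, for each $k$, the terms with $n\leq n_k$, where $n_k=0$ for all but finitely many $k$. It is therefore equal to
\[
\sum_k\big(t_{k,n_k+1}^2-t_{k,1}^2\big)\geq-|\beta z|^2 .
\]
So $q(z)+|\beta z|^2$ is a nonnegative quadratic form on $\N$. Let $H_\alpha$ be the Hilbert space generated by it, with canonical map $\alpha$. Then $q(z)=|\alpha z|^2-|\beta z|^2$ on $\N$.

Every finitely supported array $t$ belongs to some $z\in\N$. Indeed, $f$ is then a finite combination of basis vectors, and $e$ is a Hahn--Banach extension of a finite combination of coefficient functionals. For such $z$ the sums telescope to $q(z)=-|\beta z|^2$, so that $\alpha z=0$. In particular $\beta$ has dense range, and $H_\alpha$ is separable by Lemma \ref{lem:dens}.

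\emph{Step 2: a scattering structure.} We claim that
\[
\cS':=\{(z,\alpha z,\beta z)\mid z\in\N\}
\]
is a scattering structure for $\F'$. By Step 1 it is contained in its orthogonal companion. Let $(z,a,b)$, with $z=(f,e)$, be orthogonal to $\cS'$. The elements $(0,e')$ with $e'$ annihilating $\Y$ belong to $\N$ and have $t=0$. Testing with them gives $f\in\Y$. Testing with the array whose only nonzero entry is $t_{k,n+1}=1$, where $n\geq1$, gives
\[
e_{k,n}+e_{k,n+1}+f_{k,n}-f_{k,n+1}=0,
\]
which is \eqref{eq:N}. Thus $z\in\N$, and after subtracting $(z,\alpha z,\beta z)$ we may assume $z=0$. Testing with the array whose only nonzero entry is $t_{k,1}=1$ shows that the $k$th coordinate of $b$ vanishes. So $b=0$. Finally, $a$ is orthogonal to the dense subspace $\alpha\N$, so $a=0$. This proves the claim.

\emph{Step 3: a mismatched termination.} Let $(f_0,e_0)$ be the variables of the summand $\mR$ of $\F$, and put $a_0:=\frac12(e_0+f_0)$, $b_0:=\frac12(e_0-f_0)$. The subspace
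\[
\cS'':=\{\big((f_0,e_0,z),\,a_0\oplus\alpha z,\,b_0\oplus\beta z\big)\mid f_0,e_0\in\mR,\ z\in\N\}
\]
is the product of $\cS'$ with a scattering structure for $\mR$. Hence it is a scattering structure for $\F$, with the separable wave spaces $H_a=\mR\oplus H_\alpha$ and $H_b=\mR\oplus\ell^2$.

Choose a unit vector $v\in\ell^2$ with $\sup_k2^k|v_k|=\infty$, and let $\tau$ denote the component of the $\ell^2$ variable along $v$. Let $\Theta$ be the linear bijection of $\Z\times H_a\times H_b$ which acts on the first coordinate $a_0$ of $H_a$ and on $\tau$ by
\[
(a_0,\tau)\mapsto\tfrac14\big(5a_0+3\tau,\;3a_0+5\tau\big),
\]
and which leaves $\Z$ and the orthogonal complements of these two directions fixed. It preserves $a_0^2-\tau^2$, so $\cS:=\Theta\cS''$ is a scattering structure.

Consider an element of $\cS''$ whose image under $\Theta$ has zero component in $H_b$. Then
\[
b_0=0,\qquad\beta z=\tau v,\qquad3a_0+5\tau=0 .
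\]
By \eqref{eq:decay} and the choice of $v$ we have $\tau=0$, and so $a_0=0$. Thus $f_0=e_0=0$ on all of $\M(\cS)$. Adjoining the vector with $f_0=e_0=1$ and $z=0$ to $\M(\cS)$ gives a strictly larger monotone subspace.
\end{proof}

These are the only obstructions.

\begin{theorem}\label{th:converse}
Let $\R$ be a resistive structure on a Banach space $\F_R$.
\begin{enumerate}
\item[(i)] If $\dim\F_R<\infty$, then $\D\circ\R$ is maximally monotone for every dual pair $(\F,\E)$ and every Dirac structure $\D$ on $\F\times\F_R$.
\item[(ii)] Let $\dim\F_R=\infty$ and let $\F\neq\{0\}$ be a Banach space. Then $\D\circ\R$ is maximally monotone for every Dirac structure $\D$ on $\F\times\F_R$ if and only if $\F$ is quasi-reflexive and $\R$ is Fredholm.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\R$ is Fredholm, then by Lemmas \ref{lem:fredholm} and \ref{lem:waves} every composition $\D\circ\R$ is the termination of a scattering structure with both wave spaces equal to $H$. If $\dim\F_R<\infty$ or $\F$ is quasi-reflexive, this structure is regular by Lemma \ref{lem:regular}, and its termination is maximally monotone by Proposition \ref{prop:normal}. This proves (i) and the sufficiency in (ii).

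Suppose that $\R$ is not Fredholm. Write $\F=\mR\oplus\F'$, and form the product of the Dirac structure of Proposition \ref{prop:obstR} with the Dirac structure $\F'\times\{0\}$. Its composition with $\R$ is $\{0\}\times(\F'\times\{0\})$, which is not maximally monotone. If $\R$ is Fredholm but $\F$ is not quasi-reflexive, then the space $H$ of Lemma \ref{lem:fredholm} is infinite-dimensional. By that lemma and Proposition \ref{prop:obstF}, some composition $\D\circ\R$ is not maximally monotone.
\end{proof}

\begin{corollary}
Let $\F\neq\{0\}$ be a Banach space, and fix a resistive structure $\R$ on an infinite-dimensional Banach space $\F_R$ with $\dens\F_R\geq\dens\F$. Then
\[
\{\D\circ\R\mid\D\mbox{ Dirac on }\F\times\F_R\}=\{\M\mid\M\mbox{ maximally monotone on }\F\}
\]
if and only if $\F$ is quasi-reflexive and $\R$ is Fredholm. In that case, for $\F=\X\times\F_P$ and any $\cL$, parts (a) and (b) of Definition \ref{def:pH} describe the same systems, with this one $\R$ serving for all of them.
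\end{corollary}
\begin{proof}
By Theorem \ref{th:converse}(ii), the inclusion $\subset$ is equivalent to the two conditions. If they hold, the space $H$ of Lemma \ref{lem:fredholm} satisfies $\dim H=\dens\F_R\geq\dens\F$. The inclusion $\supset$ then follows from Theorem \ref{th:main} and Lemma \ref{lem:fredholm}.
\end{proof}

\section{Conclusions}
The two halves of the finite-dimensional equivalence in \cite{SchM22} behave differently in infinite dimensions. The decomposition of a maximally monotone subspace into a Dirac structure and unit resistors holds on every real dual pair, also when no splitting into skew-symmetric and symmetric operators exists. The converse holds on every dual pair for finitely many resistive ports. For a nonzero Banach space of flows and an infinite-dimensional Banach space of resistive flows it holds precisely when the former is quasi-reflexive and the resistive structure is Fredholm. We have not characterized the dual pairs beyond Banach spaces for which the converse holds with infinitely many resistive ports.

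\begin{thebibliography}{99}

\bibitem{AroS09}
D.Z. Arov and O.J. Staffans.
A Kre\u{\i}n space coordinate free version of the de Branges complementary space.
\emph{J. Funct. Anal.}, 256:3892--3915, 2009.

\bibitem{BauBWY12}
H.H. Bauschke, J.M. Borwein, X. Wang, and L. Yao.
Construction of pathological maximally monotone operators on non-reflexive Banach spaces.
\emph{Set-Valued Var. Anal.}, 20:387--415, 2012.

\bibitem{CamS22}
M.K. Camlibel and A.J. van der Schaft.
Port-Hamiltonian systems and monotonicity.
arXiv:2206.09139, 2022.

\bibitem{DavJ73}
W.J. Davis and W.B. Johnson.
Basic sequences and norming subspaces in non-quasi-reflexive Banach spaces.
\emph{Israel J. Math.}, 14:353--367, 1973.

\bibitem{FisR26}
A. Fischer and T. Reis.
Descriptor representations of geometric port-Hamiltonian systems on Hilbert spaces.
arXiv:2611.06080, 2026.

\bibitem{Fit88}
S. Fitzpatrick.
Representing monotone operators by convex functions.
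In \emph{Workshop/Miniconference on Functional Analysis and Optimization (Canberra, 1988)}, pages 59--65, 1988.

\bibitem{GayRY25}
F. Gay-Balmaz, \'A. Rodr\'{\i}guez Abella, and H. Yoshimura.
Infinite-dimensional Lagrange--Dirac systems with boundary energy flow I: Foundations.
arXiv:2501.17551, 2025.

\bibitem{GerHR21}
H. Gernandt, F.E. Haller, and T. Reis.
A linear relation approach to port-Hamiltonian differential-algebraic equations.
\emph{SIAM J. Matrix Anal. Appl.}, 42:1011--1044, 2021.

\bibitem{GerPPS23}
H. Gernandt, F. Philipp, T. Preuster, and M. Schaller.
On the equivalence of geometric and descriptor representations of linear port-Hamiltonian systems.
arXiv:2305.08270, 2023.

\bibitem{Gos72}
J.-P. Gossez.
On the range of a coercive maximal monotone operator in a nonreflexive Banach space.
\emph{Proc. Amer. Math. Soc.}, 35:88--92, 1972.

\bibitem{Hal50}
P.R. Halmos.
Normal dilations and extensions of operators.
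\emph{Summa Brasil. Math.}, 2:125--134, 1950.

\bibitem{KurZSB10}
M. Kurula, H. Zwart, A.J. van der Schaft, and J. Behrndt.
Dirac structures and their composition on Hilbert spaces.
\emph{J. Math. Anal. Appl.}, 372:402--422, 2010.

\bibitem{MehS22}
V. Mehrmann and A.J. van der Schaft.
Differential-algebraic systems with dissipative Hamiltonian structure.
arXiv:2208.02737, 2022.

\bibitem{MehS26}
V. Mehrmann and A.J. van der Schaft.
Nonlinear differential-algebraic systems with dissipative port-Hamiltonian structure.
arXiv:2610.11455, 2026.

\bibitem{Ost87}
M.I. Ostrovskii.
$w^*$-derived sets of transfinite order of subspaces of dual Banach spaces.
\emph{Dokl. Akad. Nauk Ukrain. SSR Ser. A}, no.~10:9--12, 1987. English version: arXiv:math/9303203.

\bibitem{PelC24}
F. Pelletier and P. Cabau.
Partial Dirac structures in infinite dimension.
arXiv:2409.13497, 2024.

\bibitem{SchM22}
A.J. van der Schaft and V. Mehrmann.
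Linear port-Hamiltonian DAE systems revisited.
arXiv:2211.06676, 2022.

\end{thebibliography}

\end{document}
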